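\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dv}{\,\mathrm dv}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dtol}{\delta_{\mathrm{tol}}}

\title{Convergence rates for a maximum-principle based descent method for non-smooth optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a descent method of D.~Wachsmuth for the optimal control of the Poisson equation with a nonconvex control cost $g$. The method is known to converge if $g$ has compact domain. We replace compactness by superlinear growth of $g$ in dimension $d\le3$, and by growth of order $s>d/4$ for $d\ge4$. Under these conditions we prove an algebraic rate for the objective, which is $O(1/k)$ for $d\le3$. If, in addition, the update sets are chosen greedily, the data are sufficiently regular, and there is a solution whose adjoint has nonzero gradient on the switching set, then the convergence is linear. This requires neither convexity nor piecewise smoothness of $g$. For finitely many control values and $d\le3$, the same assumptions give a mesh-independent contraction on uniform meshes, down to the discretization error. Examples show that the threshold $d/4$ cannot be lowered and that linear convergence can fail without the greedy choice.
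\end{abstract}

\section{Introduction}

The subject of this note is the problem of minimizing
\begin{equation}\label{P}
 J(u):=\frac12\|Su-y_d\|_{L^2(\Omega)}^2+\int_\Omega g(u(x))\dx
\end{equation}
over $u\in L^2(\Omega)$, where the state $y=Su\in H^1_0(\Omega)$ is the weak solution of
\[
 -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\]
The data are a bounded domain $\Omega\subset\R^d$, a function $y_d\in L^2(\Omega)$, and a proper, lower semicontinuous $g:\R\to\R\cup\{+\infty\}$ with
\begin{equation}\label{super}
 \lim_{|v|\to\infty}g(v)/|v|=+\infty .
\end{equation}
The infimum $J^*$ of $J$ is finite, but it need not be attained. The guiding example is integer control,
\begin{equation}\label{gint}
 g(v)=\frac\alpha2v^2+I_{\mathbb Z}(v),\qquad\alpha>0,
\end{equation}
where $I_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

Wachsmuth \cite{W} proposed to replace the current control by a pointwise minimizer of the Hamiltonian, on a set whose size is found by a line search. He proved \cite[Theorem 4.4]{W} that if $\dom g$ is compact, the residual in the maximum principle tends to zero and the iterates form a minimizing sequence. That theorem excludes \eqref{gint} and gives no rate. In particular, it does not explain the very small iteration counts observed in \cite{W} with greedily chosen sets.

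Our main result, Theorem \ref{main}, improves it in two ways. First, compactness is replaced by the following condition.
\begin{itemize}
\item[(G)] Either $d\le3$, or $d\ge4$ and $g(v)\ge c|v|^s-C$ on $\R$ for some $s>d/4$ and $c,C>0$. Bounded $\dom g$ is included as $s=\infty$.
\end{itemize}
Under (G), every run of the method satisfies $J(u_k)-J^*=O(k^{-\gamma})$, where
\begin{equation}\label{gamma}
 \gamma:=\begin{cases}1&\text{if }d\le3,\\
 \text{any fixed number in }(0,1)&\text{if }d=4,\\
 \frac{4s-d}{d(s-1)}\quad(\text{read as }\frac4d\text{ for }s=\infty)&\text{if }d\ge5.\end{cases}
\end{equation}
Second, if the regularity and nondegeneracy condition (N) of Section \ref{sec3} also holds, then the greedy method converges linearly from every bounded feasible initial control.

Earlier work is discussed in Section \ref{sec4}. Section \ref{sec5} treats the discretized method and gives examples on sharpness.

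We write $\|\cdot\|_a$ for the norm of $L^a(\Omega)$, $a'$ for the conjugate exponent, and $|B|$ for the Lebesgue measure. Subsets of $\Omega$ are taken measurable. The letters $c,C$ denote positive constants that may change from line to line.

\section{Sensitivity analysis}

We begin by estimating the change of $J$ when a control is modified on a set, without assuming that controls are bounded. For $\pi,v\in\R$ define
\begin{gather*}
 H(\pi):=\min_{v\in\R}\,(v\pi+g(v)),\qquad
 P(\pi):=\operatorname*{arg\,min}_{v\in\R}\,(v\pi+g(v)),\\
 \rho(v,\pi):=v\pi+g(v)-H(\pi)\ge0 .
\end{gather*}
By \eqref{super}, $P(\pi)$ is nonempty and compact, and $H$ is finite and concave, hence continuous. The map $P$ is nonincreasing, so it has measurable selections. A control $u\in L^2(\Omega)$ is \emph{feasible} if $J(u)<\infty$. Its adjoint is $p=S(Su-y_d)$.

The first lemma restates \cite[Lemma 2.1]{W}.

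\begin{lemma}\label{ident}
Let $u,v$ be feasible, and let $p$ be the adjoint of $u$. Then
\[
 J(v)-J(u)=\int_\Omega\rho(v,p)-\rho(u,p)\dx+\frac12\|S(v-u)\|_2^2 .
\]
\end{lemma}
\begin{proof}
Expand the square and use $(S(v-u),Su-y_d)=(v-u,p)$.
\end{proof}

Given $u$, $p$ and a measurable selection $\tilde u\in P(p)$, we write
\begin{equation}\label{notation}
 w:=\tilde u-u,\qquad r:=\rho(u,p),\qquad\varphi(B):=\int_Br\dx,\qquad R:=\varphi(\Omega).
\end{equation}
Thus $R$ is the residual in the maximum principle. If $\tilde u$ is feasible, Lemma \ref{ident} gives
\begin{equation}\label{expand}
 J(u+\chi_Bw)-J(u)=-\varphi(B)+\tfrac12\|S(\chi_Bw)\|_2^2,\qquad J(u)-J^*\le R .
\end{equation}

The next lemma shows that large control values force a large residual.

\begin{lemma}\label{point}
\textup{(i)} For each $N$ there is $C_N$ such that $|v|\le C_N+\rho(v,\pi)$ whenever $|\pi|\le N$.

\textup{(ii)} If $g(v)\ge c|v|^s-C$ with $1<s<\infty$, then
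\[
 |v|\le C\rho(v,\pi)^{1/s}+C(1+|\pi|)^{1/(s-1)},\qquad|H(\pi)|\le C(1+|\pi|)^{s'} .
\]
\end{lemma}
\begin{proof}
Testing with a fixed point of $\dom g$ gives $H(\pi)\le C(1+|\pi|)$. For (i), combine this with $g(v)\ge(N+1)|v|-C$, which follows from \eqref{super}. For (ii), combine it with $v\pi+g(v)\ge\frac c2|v|^s-C(1+|\pi|)^{s'}$, which follows from Young's inequality.
\end{proof}

The operator $S$ is symmetric and preserves positivity. By the standard pointwise bounds for the Green's function and the Young and Hardy--Littlewood--Sobolev inequalities, it is bounded from $L^a(\Omega)$ to $L^b(\Omega)$ if $\frac1a-\frac1b<\frac2d$. Equality is allowed if $1<a<b<\infty$.

Assume (G). Set $q=1$ for $d\le3$ and $q=\frac{2d}{d+4}$ for $d\ge5$. For $d=4$ take $q>1$ sufficiently close to $1$. Then $S:L^q\to L^2$ and $S:L^2\to L^{q'}$ are bounded, and for $d\ge4$ we have
\begin{equation}\label{expo}
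 q<\min(s,2),\qquad\frac2q-\frac2{(s-1)q'}\ge1+\gamma .
\end{equation}
The second inequality is an equality for $d\ge5$. It implies $(s-1)q'>2$.

\begin{theorem}\label{sens}
Assume \textup{(G)} and let $\Lambda\in\R$. There are $C,\nu>0$ with the following property. If $J(u)\le\Lambda$, $p$ is the adjoint of $u$, and $\tilde u\in P(p)$ is measurable, then $\tilde u$ is feasible, $R\le C$, and for all $B\subset\Omega$
\[
 \|S(\chi_Bw)\|_2^2\le C|B|^{1+\gamma}+
 \begin{cases}C\varphi(B)^2&\text{if }d\le3,\\ C|B|^\nu\varphi(B)&\text{if }d\ge4.\end{cases}
\]
\end{theorem}
\begin{proof}
Since $g$ is bounded below, $\|Su\|_2$, $\int_\Omega g(u)\dx$ and $\|p\|_{q'}$ are bounded in terms of $\Lambda$. By Lemma \ref{point} and \eqref{expo}, so are $\|\tilde u\|_2$ and $\|H(p)\|_1$. (For $s=\infty$ this is immediate, because $P$ is bounded and $H$ grows at most linearly.) Hence $g(\tilde u)=H(p)-\tilde up$ is integrable, and
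\[
 R=(Su,Su-y_d)+\int_\Omega g(u)-H(p)\dx\le C .
\]
It remains to estimate $\|\chi_Bw\|_q^2$. For $d\le3$, Lemma \ref{point}(i) gives $\|\chi_Bw\|_1\le C|B|+\varphi(B)$, as required.

For $d\ge4$ put $s_1=\min(s,2)$. Lemma \ref{point}(ii) gives
\[
 |w|\le Cr^{1/s_1}+C(1+|p|)^{1/(s-1)},
\]
which is trivially true for $s=\infty$ as well. By H\"older's inequality and \eqref{expo},
\[
 \|\chi_Bw\|_q^2\le C|B|^{2/q-2/s_1}\varphi(B)^{2/s_1}+C|B|^{1+\gamma}.
\]
Since $2/s_1\ge1$ and $\varphi(B)\le R\le C$, the claim holds with $\nu=2/q-2/s_1$.
\end{proof}

\section{The maximum principle near a nondegenerate solution}\label{sec3}

Call $\pi\in\R$ a \emph{switching value} if there is no neighborhood of $\pi$ on which $P$ is single-valued and Lipschitz. The switching values form a closed set $K$. For \eqref{gint} we have $K=\alpha(\mathbb Z+\frac12)$. For the sparsity cost $g(v)=\frac\alpha2v^2+\chi_{\{v\ne0\}}$ we have $K=\{\pm\sqrt{2\alpha}\}$. We do not require $K$ to be finite or countable.

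Throughout this section we assume the following.
\begin{itemize}
\item[(N)] The domain $\Omega$ is Lipschitz, and it is of class $C^{1,1}$ if $0\in K$. We have $y_d\in L^m(\Omega)$ for some $m\in[2,\infty)$ with $m>d$. There is a feasible $\bar u\in L^\infty(\Omega)$, with state $\bar y$ and adjoint $\bar p$, such that $\bar u\in P(\bar p)$ a.e.\ and
\[
 \nabla\bar p\ne0\quad\text{on}\quad\Gamma:=\{x\in\overline\Omega:\bar p(x)\in K\}.
\]
\end{itemize}
The inclusion $\bar u\in P(\bar p)$ is the maximum principle, and it makes $\bar u$ optimal by Lemma \ref{ident}. The gradient condition is familiar from bang-bang control, as is its use in bounding the measure of level sets; see \cite{DH,CWW}.

By elliptic regularity \cite[Chapters 8 and 9]{GT}, $S$ maps $L^m(\Omega)$ continuously into $C(\overline\Omega)$, with zero boundary values, and into $C^1(O)$, with locally uniform convergence. Here $O=\Omega$ if $0\notin K$. If $0\in K$, we take $O=\R^d$ and apply a bounded extension operator for $W^{2,m}(\Omega)$. In both cases $\Gamma$ is a compact subset of $O$.

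\begin{lemma}\label{trace}
There are $\varepsilon_0,\delta,L>0$ with the following property. Let $p=S(y-y_d)$ with $\|y-\bar y\|_m\le\varepsilon_0$, and let $\dist(\kappa,K)\le\delta$. Then for all $A\subset\Omega$ and $\zeta\in C_c^\infty(\R^d)$,
\begin{equation}\label{tr}
 \Big(\int_A|\zeta|\dx\Big)^2\le L\|\zeta\|_{H^1(\R^d)}^2\int_A|p-\kappa|\dx,\qquad
 |A|^2\le L\int_A|p-\kappa|\dx .
\end{equation}
\end{lemma}
\begin{proof}
Cover $\Gamma$ by finitely many open axis-parallel cubes $Q_j\Subset O$, on each of which some partial derivative satisfies $|\partial_{i_j}\bar p|\ge2c_0>0$. By compactness, $\dist(\bar p,K)\ge3\delta$ on $\overline\Omega\setminus\bigcup_jQ_j$ for some $\delta>0$. For small $\varepsilon_0$ we then have $|\partial_{i_j}p|\ge c_0$ on $Q_j$, and $|p-\kappa|\ge\delta$ outside the cubes. By the Cauchy--Schwarz inequality, the part of $A$ outside the cubes contributes at most $\|\zeta\|_2(\delta^{-1}\int_A|p-\kappa|\dx)^{1/2}$ to $\int_A|\zeta|\dx$.

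Let $\ell$ be a line in the $i_j$-th coordinate direction, and put $A_\ell=A\cap Q_j\cap\ell$. Since $p$ is monotone on $Q_j\cap\ell$, the length of $A_\ell$ is at most $2\varepsilon/c_0+\varepsilon^{-1}\int_{A_\ell}|p-\kappa|$ for every $\varepsilon>0$. Its square is therefore at most $\frac8{c_0}\int_{A_\ell}|p-\kappa|$. Moreover, $\sup_\ell\zeta^2\le\int_\ell\zeta^2+|\nabla\zeta|^2$. Integrating over the lines, applying the Cauchy--Schwarz inequality, and summing over $j$ proves the first estimate. For the second, fix $\zeta$ with $\zeta=1$ on $\Omega$ and enlarge $L$.
\end{proof}

Fix $M>\|\bar u\|_\infty$. We call $(p,u,\tilde u)$ a \emph{regular triple} if $p$ is as in Lemma \ref{trace}, the controls $u,\tilde u$ are feasible with $|u|,|\tilde u|\le M$, and $\tilde u\in P(p)$. Here $p$ need not be the adjoint of $u$. We keep the notation \eqref{notation} and discard null sets, so that pointwise relations hold everywhere. The constants below do not depend on the triple.

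We now slice $w$ along the axis of control values. Let $\hat g\le g$ be the closed convex hull of $g$. Since $\hat g(v)\ge H(\pi)-v\pi$, each element of $P(\pi)$ also minimizes $v\pi+\hat g(v)$, with the same minimal value $H(\pi)$. Put
\[
 V:=(-M,M)\cap\operatorname{int}\dom\hat g,\qquad\kappa(v):=-\hat g'_+(v)\quad(v\in V),
\]
where $\hat g'_+$ is the right derivative. The function $\kappa$ is nonincreasing.

Let $I(x)\subset V$ be the open interval between $u(x)$ and $\tilde u(x)$. The convex function
\[
 f_x(v):=vp(x)+\hat g(v)
\]
has right derivative $p(x)-\kappa(v)$ and is minimal at $\tilde u(x)$. Hence
\begin{equation}\label{slice}
 r(x)\ge f_x(u(x))-\min f_x=\int_{I(x)}|p(x)-\kappa(v)|\dv .
\end{equation}
For measurable $W\subset V$ and $\varepsilon>0$, Chebyshev's inequality then gives
\begin{equation}\label{cheb}
 |I(x)\cap W|\le|\{v\in W:|\kappa(v)-p(x)|\le\varepsilon\}|+r(x)/\varepsilon .
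\end{equation}
Set $V_1:=\{v\in V:\dist(\kappa(v),K)\le\delta\}$ and $V_0:=V\setminus V_1$, and define
\[
 w_i(x):=\operatorname{sign}(w(x))\,|I(x)\cap V_i|,\qquad\psi(B):=\int_B|w_1|\dx .
\]
Then $w=w_0+w_1$.

\begin{lemma}\label{split}
For every regular triple and every $B\subset\Omega$,
\[
 w_0^2\le Cr,\qquad\psi(B)^2+\|\nabla S(\chi_Bw_1)\|_2^2\le C\varphi(B).
\]
\end{lemma}
\begin{proof}
Let $v\in V_0$. It minimizes $v'\mapsto v'\kappa(v)+\hat g(v')$. Comparison with the minimizer $P(\pi)$ gives $(P(\pi)-v)(\pi-\kappa(v))\le0$ for $\pi$ near $\kappa(v)$. As $P$ is continuous there, $v=P(\kappa(v))$.

Let $N$ be a common bound for $\|p\|_\infty$. The map $P$ is Lipschitz on the compact set $\{\pi:|\pi|\le N+1,\ \dist(\pi,K)\ge\delta\}$. Thus
\[
 |\{v\in V_0:|\kappa(v)-p(x)|\le\varepsilon\}|\le C\varepsilon
\]
for $\varepsilon\le1$. The same bound holds for $\varepsilon>1$ because $|V|\le2M$. By \eqref{cheb}, $|w_0|\le C\varepsilon+r/\varepsilon$ for all $\varepsilon>0$, which proves the first claim.

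Put $A(v)=\{x\in B:v\in I(x)\}$. For $\zeta\in C_c^\infty(\R^d)$, Fubini's theorem, \eqref{tr}, the Cauchy--Schwarz inequality and \eqref{slice} give
\begin{align*}
 \int_B|w_1\zeta|\dx=\int_{V_1}\int_{A(v)}|\zeta|\dx\dv
 &\le L^{1/2}\|\zeta\|_{H^1}\int_{V_1}\Big(\int_{A(v)}|p-\kappa(v)|\dx\Big)^{1/2}\dv\\
 &\le(2ML)^{1/2}\|\zeta\|_{H^1}\,\varphi(B)^{1/2}.
\end{align*}
Taking $\zeta=1$ on $\Omega$ bounds $\psi(B)$. Taking the supremum over $\zeta\in C_c^\infty(\Omega)$ with $\|\nabla\zeta\|_2\le1$ bounds $\|\nabla S(\chi_Bw_1)\|_2$.
\end{proof}

\begin{corollary}\label{growth}
Every feasible $u$ with $|u|\le M$ satisfies
\[
 \|u-\bar u\|_1^2+\|Su-\bar y\|_2^2\le C\,(J(u)-J^*).
\]
\end{corollary}
\begin{proof}
Lemma \ref{ident} gives $J(u)-J^*=\int_\Omega\rho(u,\bar p)\dx+\frac12\|Su-\bar y\|_2^2$. Apply Lemma \ref{split} to $(\bar p,u,\bar u)$ with $B=\Omega$.
\end{proof}

By Lemma \ref{split}, the ratio $\psi(B)^2/\varphi(B)$ is bounded. The line search needs it to be small. The next theorem is the key estimate. It implies that, along the superlevel sets of $r$, the ratio is small on all but boundedly many scales of $\varphi(B)$.

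\begin{theorem}\label{key}
For every regular triple there is a nondecreasing function $\Theta:(0,\infty)\to[0,\infty)$ with
\begin{equation}\label{theta}
 \int_0^\infty\frac{\Theta(a)}{a^2}\,\mathrm da\le4M
\end{equation}
and the following property. If $B\subset\Omega$ and $\lambda\ge0$ satisfy
\begin{equation}\label{level}
 r\ge\lambda\ \text{ on }B,\qquad r\le\lambda\ \text{ on }\Omega\setminus B,
\end{equation}
then
\[
 \psi(B)\le\frac{9L}a\,\varphi(B)+\Theta(a)\qquad\text{for all }a>0 .
\]
\end{theorem}
\begin{proof}
For $A\subset\Omega$ let $n_A(v):=|\{x\in A:v\in I(x)\}|$, so that $\psi(B)=\int_{V_1}n_B\dv$. Define
\[
 \Theta(a):=\int_{V_1\cap\{n_\Omega\le2a\}}n_\Omega(v)\dv .
\]
Since $n\int_{n/2}^\infty a^{-2}\,\mathrm da=2$ for $n>0$, and $|V_1|\le2M$, Fubini's theorem gives \eqref{theta}.

Fix $a>0$. The values $v\in V_1$ with $n_\Omega(v)\le2a$ contribute at most $\Theta(a)$ to $\psi(B)$. By \eqref{tr} and \eqref{slice}, those with $n_B(v)\ge a$ contribute at most
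\[
 \frac1a\int_{V_1}n_B^2\dv\le\frac La\,\varphi(B).
\]
All remaining values belong to $W:=\{v\in V_1:n_{\Omega\setminus B}(v)>a\}$.

Put $\varepsilon=a/L$. By the second estimate in \eqref{tr}, for each $v\in W$ there is a point $x_v\in\Omega\setminus B$ with
\[
 v\in I(x_v),\qquad|p(x_v)-\kappa(v)|>\varepsilon .
\]
We claim that for every $\pi\in\R$ the set $E:=\{v\in W:|\kappa(v)-\pi|\le\varepsilon/4\}$ satisfies
\begin{equation}\label{Esmall}
 |E|\le4\lambda/\varepsilon .
\end{equation}
Split $E$ into $E^+$ and $E^-$ according to the sign of $p(x_v)-\kappa(v)$.

Let $v'<v$ be points of $E^+$, and write $f=f_{x_v}$. Since $f'_+(v)>\varepsilon$ and $v\in I(x_v)$, we have $\tilde u(x_v)<v<u(x_v)$, and so $f(u(x_v))\ge f(v)$. Since $\kappa(v')\le\kappa(v)+\varepsilon/2$, the slope of $f$ is at least $\varepsilon/2$ on $[v',v]$. As $x_v\notin B$, \eqref{level} and \eqref{slice} yield
\[
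 \lambda\ge r(x_v)\ge f(v)-f(v')\ge\tfrac\varepsilon2(v-v').
\]
If instead $v<v'$ are points of $E^-$, then $u(x_v)<v<\tilde u(x_v)$, and $f=f_{x_v}$ has slope at most $-\varepsilon/2$ on $[v,v']$. Again $\lambda\ge f(v)-f(v')\ge\frac\varepsilon2(v'-v)$. Both $E^+$ and $E^-$ therefore have diameter at most $2\lambda/\varepsilon$, which proves \eqref{Esmall}.

Finally, let $x\in B$. Apply \eqref{cheb} with $\varepsilon/4$, then \eqref{Esmall} with $\pi=p(x)$, and then $\lambda\le r(x)$:
\[
 |I(x)\cap W|\le\frac{4\lambda}\varepsilon+\frac{4r(x)}\varepsilon\le\frac{8L}a\,r(x).
\]
Integration over $B$ gives $\int_Wn_B\dv\le8L\varphi(B)/a$. Adding the three contributions completes the proof.
\end{proof}

\section{Convergence of the algorithm}\label{sec4}

We recall the method of \cite{W}. In step $k$ we use the notation \eqref{notation} for the current iterate, adding the index $k$ where needed.

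\medskip
\noindent\textbf{Algorithm 1.} Choose $\beta,\sigma\in(0,1)$, $\dtol\ge0$ and a feasible $u_0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute $y_k=Su_k$, the adjoint $p_k$, and a measurable $\tilde u_k\in P(p_k)$. Stop if $R_k\le\dtol$.
\item For $t=1,\beta,\beta^2,\dots$ choose a set $B_t\subset\Omega$ with
\begin{equation}\label{adm}
 \varphi(B_t)\ge tR_k,\qquad|B_t|\le t|\Omega|,
\end{equation}
until $J(u_k+\chi_{B_t}w_k)-J(u_k)\le-\sigma\varphi(B_t)$. Call the accepted value $t_k$.
\item Set $u_{k+1}=u_k+\chi_{B_{t_k}}w_k$.
\end{enumerate}
By \eqref{expand}, a set $B$ is accepted exactly if
\begin{equation}\label{accept}
 \|S(\chi_Bw_k)\|_2^2\le2(1-\sigma)\varphi(B).
\end{equation}

The computations in \cite{W} use a greedy choice of $B_t$. We make this precise by calling $B_t$ \emph{greedy} if it maximizes $\varphi(B)$ subject to $|B|\le t|\Omega|$. By the bathtub principle \cite[Theorem 1.14]{LL}, such sets exist and satisfy \eqref{level} a.e.\ for some $\lambda\ge0$. The maximal value $\Phi(t)$ is the integral of the decreasing rearrangement of $r_k$ over $(0,t|\Omega|)$. So $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$ and $\Phi(1)=R_k$. Consequently,
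\begin{equation}\label{concave}
 \Phi(t)\ge tR_k,\qquad\Phi(\beta t)\ge\beta\Phi(t).
\end{equation}
In particular, greedy sets satisfy \eqref{adm}.

Some comments on earlier work are in order. Methods of this type for ordinary differential equations are classical; see \cite{L,CL}. For related methods that update sets, \cite{W2} proves that the iterates are minimizing and \cite{M} that a criticality measure tends to zero. Convergence of a thresholding scheme for bang-bang problems with large volume constraints is shown in \cite{CMP}.

The closest results on rates known to us concern the conditional gradient update $u_k+tw_k$. Building on work of Dunn \cite{D}, Kunisch and Walter \cite{KW} prove the rate $O(1/k)$ for convex $g$, and linear convergence under a quadratic growth condition. The recursion in part (a) of our theorem is standard in that literature. Their argument for linear convergence uses convexity of $g$, and the fact that the remainder is $t^2$ times a fixed quantity. Neither is available here, since the shape of $\chi_{B_t}w_k$ changes with $t$. In fact, Example \ref{ex1} shows that quadratic growth does not make Algorithm 1 linearly convergent. Theorem \ref{key} takes the place of this scaling argument.

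For the analysis let $\dtol=0$, since a positive tolerance only truncates the run. Put $e_k:=J(u_k)-J^*$. If $R_k=0$, then $u_k$ is optimal and we continue the sequence as a constant. Statements about $t_k$ refer to steps with $R_k>0$. Constants may depend on the problem and on $u_0,\beta,\sigma,\gamma$. They do not depend on $k$ or on the choices made during the run.

\begin{lemma}\label{step}
Assume \textup{(G)}. Then Algorithm 1 is well defined, and $t_k\ge cR_k^{1/\gamma}$.
\end{lemma}
\begin{proof}
Suppose that $u_0,\dots,u_k$ have been constructed. Their objective values do not exceed $\Lambda=J(u_0)$, so Theorem \ref{sens} applies.

If $d\le3$, the adjoints $p_j$ are uniformly bounded in $L^\infty(\Omega)$. By Lemma \ref{point}(i), so are $\tilde u_j$ and $g(\tilde u_j)=H(p_j)-\tilde u_jp_j$. By construction,
\begin{equation}\label{values}
 u_k(x)\in\{u_0(x),\tilde u_0(x),\dots,\tilde u_{k-1}(x)\}.
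\end{equation}
Hence $r_k\le C(1+|u_0|+|g(u_0)|)$, and the right-hand side is a fixed integrable function. Thus $\varphi(B)\to0$ as $|B|\to0$, uniformly in $k$.

In every dimension, Theorem \ref{sens} now provides $t_0>0$, independent of $k$, such that
\[
 \|S(\chi_{B_t}w_k)\|_2^2\le Ct^{1+\gamma}+(1-\sigma)\varphi(B_t)\qquad\text{for }t\le t_0 .
\]
By \eqref{adm} and \eqref{accept}, every $t\le\min(t_0,cR_k^{1/\gamma})$ is accepted. So the line search ends, and $t_k$ is at least $\beta$ times this minimum or equals $1$. Since $R_k\le C$, the claim follows.
\end{proof}

\begin{lemma}\label{bounded}
Assume \textup{(G)}, \textup{(N)} and $u_0\in L^\infty(\Omega)$. Then there is $M>\|\bar u\|_\infty$ with $|u_k|,|\tilde u_k|\le M$ for all $k$.
\end{lemma}
\begin{proof}
This is clear if $\dom g$ is bounded. Otherwise, by Lemma \ref{point}(i) and \eqref{values}, it suffices to bound $p_k=S^2u_k-Sy_d$ in $L^\infty(\Omega)$. For $d\le3$ this was noted above. For $d\ge4$ the iterates are bounded in $L^s(\Omega)$. As $\frac1s<\frac4d$, the operator $S^2$ is bounded from $L^s$ to $L^\infty$. Finally, $Sy_d\in L^\infty(\Omega)$ because $m>d$.
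\end{proof}

The step sizes may tend to zero. Nevertheless, a greedy step always captures a fixed fraction of the residual.

\begin{lemma}\label{fraction}
Assume \textup{(G)}, \textup{(N)} and $u_0\in L^\infty(\Omega)$, and let all $B_t$ be greedy. Then $\varphi(B_{t_k})\ge cR_k$ for all $k$.
\end{lemma}
\begin{proof}
Take $M$ from Lemma \ref{bounded}. Suppose first that $\|y_k-\bar y\|_m>\varepsilon_0$. The states are bounded in $L^\infty(\Omega)$, so $\|y_k-\bar y\|_2\ge c$. Corollary \ref{growth} gives $R_k\ge e_k\ge c$, and Lemma \ref{step} gives $t_k\ge c$. The claim then follows from \eqref{adm}.

Otherwise $(p_k,u_k,\tilde u_k)$ is a regular triple. Write $w=w_0+w_1$ for the decomposition of $\tilde u_k-u_k$ from Section \ref{sec3}. The embedding $H^1_0(\Omega)\subset L^2(\Omega)$ is compact. By Ehrling's lemma, for each $\eta>0$ there is $C_\eta$ with
\[
 \|y\|_2\le\eta\|\nabla y\|_2+C_\eta\|y\|_1\qquad\text{for all }y\in H^1_0(\Omega).
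\]
We apply this to $S(\chi_Bw_1)$ and use that $S$ is bounded on $L^1$. For $S(\chi_Bw_0)$ we use that $S:L^q\to L^2$ is bounded. Lemma \ref{split} then yields
\[
 \|S(\chi_Bw)\|_2\le C\big(|B|^{1/q-1/2}+\eta\big)\varphi(B)^{1/2}+C_\eta'\psi(B),
\]
with $C$ independent of $\eta$. Choose $\eta$ and a power $t_*$ of $\beta$ so small that the coefficient of $\varphi(B)^{1/2}$ is at most $(1-\sigma)^{1/2}$ for $|B|\le t_*|\Omega|$. By \eqref{accept}, there is $c_*>0$ such that
\begin{equation}\label{reject}
 \psi(B_t)\ge c_*\Phi(t)^{1/2}\qquad\text{for every rejected }t\le t_* .
\end{equation}

If $t_k\ge t_*$, then $\Phi(t_k)\ge t_*R_k$ and we are done. Let $t_k<t_*$, so that $t_*,\beta t_*,\dots,t_k/\beta$ were all rejected. Define
\[
 a(t):=A\,\Phi(t)^{1/2},\qquad A:=\frac{18L}{c_*\beta^{1/2}} .
\]
Let $t$ be one of these rejected values, and let $a\in[a(\beta t),a(t)]$. By \eqref{concave}, $a\ge18L\Phi(t)^{1/2}/c_*$. Theorem \ref{key} and \eqref{reject} give
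\[
 \Theta(a)\ge c_*\Phi(t)^{1/2}-\frac{9L}a\Phi(t)\ge\frac{c_*}2\Phi(t)^{1/2}\ge\frac{c_*}{2A}\,a .
\]
These intervals cover $[a(t_k),a(t_*)]$, and $\Theta$ does not depend on $t$. Therefore \eqref{theta} implies
\[
 4M\ge\frac{c_*}{2A}\int_{a(t_k)}^{a(t_*)}\frac{\mathrm da}a=\frac{c_*}{4A}\log\frac{\Phi(t_*)}{\Phi(t_k)} .
\]
Hence $\Phi(t_k)\ge\exp(-16MA/c_*)\,t_*R_k$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \textup{(G)}, and let $\gamma$ be given by \eqref{gamma}.

\textup{(a)} For every feasible $u_0$ and every choice of sets satisfying \eqref{adm}, Algorithm 1 is well defined, and for $k\ge1$
\[
 J(u_k)-J^*\le Ck^{-\gamma},\qquad\min_{j\le k}R_j\le Ck^{-\gamma},\qquad R_k\le Ck^{-\gamma^2/(1+\gamma)} .
\]
In particular, $(u_k)$ is a minimizing sequence and $R_k\to0$. Existence of a solution is not required.

\textup{(b)} Suppose in addition that \textup{(N)} holds, that $u_0\in L^\infty(\Omega)$, and that the sets $B_t$ are greedy. Then there is $\theta\in(0,1)$ such that for all $k\ge0$
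\begin{gather*}
 J(u_{k+1})-J^*\le\theta\,(J(u_k)-J^*),\\
 R_k+\|u_k-\bar u\|_1^2+\|y_k-\bar y\|_2^2\le C\theta^k .
\end{gather*}

As $\dtol\searrow0$, the algorithm thus stops after $O(\dtol^{-1/\gamma})$ iterations in case \textup{(a)}, and after $O(\log(1/\dtol))$ iterations in case \textup{(b)}.
\end{theorem}
\begin{proof}
(a) The acceptance test, \eqref{adm}, Lemma \ref{step} and $R_k\ge e_k$ give
\begin{equation}\label{rec}
 e_k-e_{k+1}\ge cR_k^{1+1/\gamma}\ge c\,e_k^{1+1/\gamma}.
\end{equation}
As long as $e_{k+1}>0$, convexity of $e\mapsto e^{-1/\gamma}$ yields $e_{k+1}^{-1/\gamma}\ge e_k^{-1/\gamma}+c/\gamma$. Hence $e_k\le Ck^{-\gamma}$. Summing \eqref{rec} over the indices $\lceil k/2\rceil,\dots,k$ gives
\[
 k\min_{j\le k}R_j^{1+1/\gamma}\le Ck^{-\gamma},
\]
which is the second estimate. The third follows from $cR_k^{1+1/\gamma}\le e_k$.

(b) By the acceptance test and Lemma \ref{fraction}, there is $\theta\in(0,1)$ with
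\[
 e_k-e_{k+1}\ge(1-\theta)R_k\ge(1-\theta)e_k .
\]
So $e_{k+1}\le\theta e_k$ and $R_k\le e_k/(1-\theta)$. Lemma \ref{bounded} and Corollary \ref{growth} give the remaining estimates.
\end{proof}

\section{Discretization and examples}\label{sec5}

We first consider the discrete method. For a family of mesh sizes $h\le1$, let $\Omega$ be partitioned into $n_h$ connected cells of diameter at most $h$ and of equal measure at least $ch^d$. Let $U_h$ be the space of cellwise constant functions. Let $S_h$ be linear operators with
\[
 \|S-S_h\|_{L^2\to L^2}\le Ch^2 .
\]
This holds for linear finite elements on uniform triangulations of a square, as used in \cite{W}.

Define $J_h$ on $U_h$ by replacing $S$ with $S_h$. In Algorithm 1 we now use $J_h$ and controls in $U_h$. The adjoint $p_k$ is the cellwise mean of $S_h^*(S_hu_k-y_d)$, and $B_t$ consists of $\lfloor tn_h\rfloor$ cells with the largest values of $r_k$. Lemma \ref{ident} remains valid for $J_h$. The line search ends because the empty set is accepted.

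\begin{theorem}\label{mesh}
Let $d\le3$, let $\dom g$ be finite, and assume \textup{(N)}. There are $h_0,C_0>0$ and $\theta\in(0,1)$, independent of $h$ and of the feasible initial control, such that for $h\le h_0$ the errors $e_k^h:=J_h(u_k)-\min_{U_h}J_h$ satisfy
\[
 e_{k+1}^h\le\theta e_k^h\qquad\text{whenever }e_k^h\ge C_0h^2 .
\]
After $O(\log(1/h))$ iterations, $J(u_k)-J^*\le Ch^2$ and $\|u_k-\bar u\|_1\le Ch$.
\end{theorem}
\begin{proof}
We have $|J_h-J|\le Ch^2$ on feasible controls in $U_h$. For $f\in U_h$, the bound $\|f\|_2\le Ch^{-d/2}\|f\|_1$ gives
\begin{equation}\label{Sh}
 \|S_hf\|_2\le C\|f\|_1+Ch^2\|f\|_2\le C\|f\|_1 .
\end{equation}

We approximate $\bar u$ as in \cite{CWW}. On each cell $T$ choose a point $x_T$ and set $v_h|_T\in P(\bar p(x_T))$. The set $K$ is finite and $P$ is locally constant outside $K$. So $v_h=\bar u$ on all cells that do not meet $\Gamma$. For small $h$, the oscillation of $\bar p$ on each remaining cell is at most $Ch$. On these cells, therefore, $\dist(\bar p,K)\le Ch$ and $\rho(v_h,\bar p)\le Ch$. By \eqref{tr}, their total measure is at most $Ch$. Lemma \ref{ident} gives $J(v_h)-J^*\le Ch^2$. With Corollary \ref{growth}, every feasible $u\in U_h$ thus satisfies
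\begin{equation}\label{dg}
 c\|u-\bar u\|_1^2\le J(u)-J^*\le J_h(u)-\min_{U_h}J_h+Ch^2 .
\end{equation}

Let $\bar u_h$ minimize $J_h$. Suppose that $e:=e_k^h\ge C_0h^2$ with $C_0\ge1$, and put $D:=\{u_k\ne\bar u_h\}$. Since $\dom g$ is finite, \eqref{dg} gives $|D|\le C\|u_k-\bar u_h\|_1\le C_1e^{1/2}$. Lemma \ref{ident} gives $e\le\varphi(D)$. By the choice of $B_t$,
\begin{equation}\label{dgain}
 \varphi(B_t)\ge e\min\Big(1,\frac{|B_t|}{|D|}\Big)\ge\min\Big(e,\frac{|B_t|\,e^{1/2}}{C_1}\Big).
\end{equation}
By \eqref{Sh}, $\|S_h(\chi_{B_t}w_k)\|_2^2\le C|B_t|^2$. Hence $t$ is accepted whenever $t|\Omega|\le c_1e^{1/2}$, for a sufficiently small constant $c_1$. As $e$ is uniformly bounded, we may also assume $c_1e^{1/2}\le|\Omega|$. Each cell has measure at most $h$, so for $C_0$ large
\[
 |B_{t_k}|\ge\beta c_1e^{1/2}-h\ge\tfrac12\beta c_1e^{1/2}.
\]
Now \eqref{dgain} gives $\varphi(B_{t_k})\ge ce$, which proves the contraction. The last statement follows from \eqref{dg} and the monotonicity of $e_k^h$.
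\end{proof}

The logarithmic bound is consistent with \cite[Table 1]{W}, where the iteration count grows from $4$ to $10$ over five mesh refinements. We have not verified (N) for that instance.

We turn to the sharpness of Theorem \ref{main}, using two elementary facts. First, if $Z\subset\Omega$ is a ball with center $x_0$ and radius $\varrho$, the comparison principle gives $S\chi_Z\ge(\varrho^2-|x-x_0|^2)/(2d)$ on $Z$. Thus
\begin{equation}\label{ball}
 \|S\chi_Z\|_2^2\ge c\varrho^{d+4}.
\end{equation}
Second, suppose that $\mu_k\ge\mu_{k+1}\ge\mu_k-C\mu_k^{1+b}$ with $b>0$ and $\mu_0>0$ small. Then $\mu_k^{-b}$ has bounded increments, so $\mu_k\ge c(k+1)^{-1/b}$.

\begin{example}\label{ex1}
\emph{For $d\le3$ and general sets, the rate $1/k$ is optimal, even under \textup{(N)}.}

Let $\Omega$ be the unit ball and $g$ as in \eqref{gint}. Put $\bar u=\chi_{\{|x|<1/2\}}$ and $y_d=S\bar u+4d\alpha/3$. Then $\bar p=-\frac{2\alpha}3(1-|x|^2)$, and (N) holds with $\Gamma=\{|x|=\frac12\}$.

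Consider $u=\chi_{\{|x|<a\}}$ with $a=\frac12-\mu$. Its adjoint $p=\bar p-S^2\chi_{\{a<|x|<1/2\}}$ is radial, and the radial solution formula gives $\|p-\bar p\|_{C^1}\le C\mu$. Let $\mu>0$ be small, depending on $\alpha$. Then the radial derivative of $p$ lies in $[\alpha/2,\alpha]$ for $0.4\le|x|\le0.6$, and $\tilde u=\chi_{\{|x|<b\}}$ with $\frac12\le b\le\frac12+C\mu/\alpha$. The residual vanishes outside $\{a<|x|<b\}$, and on this set
\[
 \tfrac\alpha2(b-|x|)\le r(x)\le\alpha(b-|x|).
\]
For $0<\tau\le b-a$ let $Z_\tau=\{b-\tau<|x|<b\}$. With constants depending only on $d$,
\[
 c\alpha\tau^2\le\varphi(Z_\tau)\le C\alpha\tau^2,\qquad\|S\chi_{Z_\tau}\|_2\ge c\int_{Z_\tau}S1\dx\ge c\tau .
\]
Fix $\alpha$ so small that every $Z_\tau$ violates \eqref{accept}. From now on constants may depend on $\alpha$. Lemma \ref{ident} gives $c\mu^2\le J(u)-J^*\le R\le C\mu^2$.

Given $t$, take the widest $Z_\tau$ with $|Z_\tau|\le t|\Omega|$. Either $\varphi(Z_\tau)=R$ or $\tau\ge ct$. So there is $C_1$ such that this set satisfies \eqref{adm}, and is rejected, for all $t\ge C_1\mu^2$.

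At the first smaller trial value $t$, choose $B=\{a<|x|<a+\tau\}$ with $\varphi(B)=tR$. Since $r\ge c\mu$ for $a<|x|<a+\mu/2$, we have $\tau\le Ct\mu$. For small $\mu$ this set satisfies \eqref{adm}. It is accepted, because $\|S\chi_B\|_2^2\le Ct^2\mu^2\le Ct\,\varphi(B)$.

The next iterate has the same form, and $\mu_k\ge\mu_{k+1}\ge\mu_k-C\mu_k^3$. Along this run $R_k\ge e_k\ge c/(k+1)$, whereas the greedy method converges linearly on the same problem.
\end{example}

\begin{example}
\emph{For $d\ge5$, compact $\dom g$ and general sets, the rate $k^{-4/d}$ is optimal.}

Let $g=I_{\{0,1\}}$. Take $\bar p\in C_c^\infty(\Omega)$ with $\bar p\le0$, $\bar p=-1$ on a ball $E$, and $\bar p=0$ on a ball $Z\subset\Omega$. Put $\bar u=\chi_{\{\bar p<0\}}$ and $y_d=S\bar u+\Delta\bar p$. Then $\bar u$ is optimal with adjoint $\bar p$.

Consider $u=\bar u-\chi_A$, where $A\subset E$ has small measure $\mu>0$. Then $p=\bar p-S^2\chi_A\le0$, and we take $\tilde u=1$. We obtain $w=\chi_W$ with $W=A\cup\{\bar p=0\}$, and $r=-p\chi_W$. Hence $r\ge1$ on $A$, and $\mu\le J(u)-J^*\le R\le C\mu$. The kernel of $S^2$ is at most $C|x-x'|^{4-d}$, so $r\le C\mu$ on $Z$.

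Given $t$, Lyapunov's convexity theorem provides $W_t\subset W$ with $|W_t|=t|W|$ and $\varphi(W_t)=tR$. Let $B_t$ be the union of $W_t$ and a ball in $Z$ of measure $t\min(|Z|,|E|/2)$. Since $|W|\le|\Omega|-|E|/2$, condition \eqref{adm} holds. We have $\varphi(B_t)\le Ct\mu$, while positivity of $S$ and \eqref{ball} give $\|S\chi_{B_t}\|_2^2\ge ct^{1+4/d}$. So there is $C_1$ such that all $t\ge C_1\mu^{d/4}$ are rejected.

At the first smaller trial value take $B\subset A$ with $\varphi(B)=tR$, which is possible for small $\mu$. Then $|B|\le tR$ and $\|S\chi_B\|_2^2\le C(tR)^{1+4/d}$. Thus $B$ satisfies \eqref{adm} and is accepted. Repeating the construction gives $\mu_k\ge\mu_{k+1}\ge\mu_k-C\mu_k^{1+d/4}$, and hence $e_k\ge c(k+1)^{-4/d}$.
\end{example}

\begin{example}
\emph{The threshold $d/4$ in \textup{(G)} cannot be lowered.}

Let $d\ge5$ and $1<s<d/4$. Define $g(v)=v^s$ on $\{0,1,2,4,8,\dots\}$ and $g=+\infty$ elsewhere. With $\pi_j=(2^s-1)2^{j(s-1)}$ we have $P(-\pi_j)=\{2^j,2^{j+1}\}$. Choose $\omega$ with
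\[
 \max\Big(\frac2d,\frac{2(s-1)}{d-4}\Big)<\omega<\frac12,
\]
which also gives $\omega d>\max(2,s)$. For $j\ge j_0$, with $j_0$ large, take balls $Z_j$ of radius $2^{-\omega j}$ whose doubles $2Z_j$ are disjoint and lie in a compact subset of $\Omega$. Let $\eta_j$ be rescaled copies of one smooth function, with $\chi_{Z_j}\le\eta_j\le\chi_{2Z_j}$. Then $p:=-\sum_j\pi_j\eta_j$ belongs to $H^2_0(\Omega)$, because $\sum_j\pi_j^22^{-\omega j(d-4)}<\infty$. The control $\tilde u:=\max P(p)$ satisfies $0\le\tilde u\le\sum_j2^{j+1}\chi_{2Z_j}$, so it is feasible.

Take $E\subset\Omega\setminus\bigcup_j2Z_j$ with $0<|E|\le|\Omega|/2$, and set
\[
 u_0:=\tilde u-\sum_j2^j\chi_{Z_j}+\chi_E,\qquad y_d:=Su_0+\Delta p .
\]
Then $u_0$ is feasible, its adjoint is $p$, and $r=\chi_E$. Given $t\in(0,1]$, let $j\ge j_0$ be minimal with $|Z_j|\le t|\Omega|/2$, so that $|Z_j|\ge ct$. Put $B_t=Z_j\cup E_t$, where $E_t\subset E$ and $|E_t|=t|E|$. This set satisfies \eqref{adm}, and $\varphi(B_t)=t|E|$. By \eqref{ball} and $\omega<\frac12$,
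\[
 \|S(\chi_{B_t}w)\|_2\ge c\,2^{(1-2\omega)j}|Z_j|^{1/2}-C|E_t|^{1/2}\ge\big(c-C|E|^{1/2}\big)t^{1/2},
\]
with constants independent of $E$. For small $|E|$, condition \eqref{accept} fails for every $t$, and the line search never ends.

For $d=4$, let $g$ be the convex conjugate of $\exp(|\cdot|^3)-1$. It satisfies \eqref{super}, and $H(\pi)=1-\exp(|\pi|^3)$. Take $p\in H^2_0(\Omega)$ equal to $\big|\log|x-x_0|\big|^{2/5}$ near some $x_0\in\Omega$. For $u_0=0$ and $y_d=\Delta p$, the adjoint is $p$ and $R_0=\infty$, so $\tilde u_0$ is not feasible. Thus \eqref{super} alone is sufficient for all data precisely when $d\le3$.
\end{example}

Two questions remain open for $d\ge5$: whether the method converges in the borderline case $s=d/4$, and whether the exponent \eqref{gamma} is optimal for finite $s$.

\begin{thebibliography}{99}
\bibitem{CWW} E.~Casas, D.~Wachsmuth, and G.~Wachsmuth. Second-order analysis and numerical approximation for bang-bang bilinear control problems. \emph{SIAM J. Control Optim.}, 56, 2018. arXiv:1707.06880.
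\bibitem{CMP} A.~Chambolle, I.~Mazari-Fouquer, and Y.~Privat. Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems. arXiv:2306.14577, 2023.
\bibitem{CL} F.~L. Chernous'ko and A.~A. Lyubushin. Method of successive approximations for solution of optimal control problems. \emph{Optimal Control Appl. Methods}, 3(2):101--114, 1982.
\bibitem{DH} K.~Deckelnick and M.~Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.}, 51:931--939, 2012.
\bibitem{D} J.~C. Dunn. Convergence rates for conditional gradient sequences generated by implicit step length rules. \emph{SIAM J. Control Optim.}, 18:473--487, 1980.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{KW} K.~Kunisch and D.~Walter. On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217, 2021.
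\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.
\bibitem{L} A.~A. Lyubushin. Modifications and convergence of successive approximations for optimal control problems. \emph{USSR Comput. Math. Math. Phys.}, 19(6):53--61, 1979.
\bibitem{M} P.~Manns, M.~Hahn, C.~Kirches, S.~Leyffer, and S.~Sager. On convergence of binary trust-region steepest descent. \emph{J. Nonsmooth Anal. Optim.}, 4, 2023.
\bibitem{W} D.~Wachsmuth. A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010, 2024.
\bibitem{W2} D.~Wachsmuth. A topological derivative-based algorithm to solve optimal control problems with $L^0(\Omega)$ control cost. \emph{J. Nonsmooth Anal. Optim.}, 5, 2024.
\end{thebibliography}

\end{document}
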